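# Zeroth-Order Optimization with Orthogonal Innovations: Optimal Rates in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization of a function drawn from a Gaussian process (GP) can use earlier queries to estimate derivatives. Shu et al. (2023) gave an $O(1/T)$ stationarity bound for such a method, assuming that the derivative uncertainty contracts geometrically. We show that this assumption never holds with noisy queries. We then determine the attainable rates when the query budget $T$ is a small power of the dimension $d$. Up to logarithmic factors, the optimal expected squared gradient norm is $d^2/T$ for the squared exponential kernel and $d(d/T)^{1-1/\nu}$ for every Matérn kernel with $\nu>1$. These rates hold from $T=d$ until the squared gradient norm has fallen from $d$ to $d^{1/3}$. For the average over all queried inputs, the optimal rate is $d^{3/2}/\sqrt T$, for every smooth isotropic kernel and $d\le T\le d^{7/3}$. A single algorithm attains all these rates, with no contraction or gradient dominance assumption.

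## 1 Introduction

ZO optimization is often applied to problems with thousands of variables and expensive queries. The relevant budgets are then not much larger than the dimension. For such problems, Shu et al. (2023) proposed ZoRD, which descends along the gradient of a GP posterior mean fitted to the optimization trajectory. Their main theorem gives the rate $O(1/T)$ if a contraction ratio $r$ is below one. However, $r$ always equals one (Sec. 2.2), and the bound then exceeds the expected squared gradient norm at the initial input.

Later analyses avoid this condition, at a price. Wu et al. (2023) obtain the slower rate $\tilde O(d^{4/3}T^{-1/3})$. Von Rohr et al. (2026) improve the exponent of $T$, but their bounds contain an information gain that makes them uninformative when $T$ is polynomial in $d$ (Appx. A). This leaves a basic question: *Is the rate $1/T$ attainable in high dimension, and with what dependence on $d$?*

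We show that it is attainable for the squared exponential (SE) kernel. For both SE and Matérn kernels, and over a polynomial range of accuracies, finding an input with a small gradient costs only logarithmic factors more than estimating one gradient to the same accuracy.

| Kernel | Wu et al. (2023) | This paper (optimal up to logarithms) | Range |
|---|---|---|---|
| SE | $d(d/T)^{1/3}$ | $d^2/T$ | $d\le T\le d^{5/3}$ |
| Matérn-5/2 | $d(d/T)^{1/3}$ | $d(d/T)^{3/5}$ | $d\le T\le d^{19/9}$ |

ZoRD queries only its own iterates, and its proof bounds an average over them. This raises a second question: *How small can the gradient be on average over all queried inputs?* The answer, $d^{3/2}/\sqrt T$, is the same for all smooth isotropic kernels.

Our algorithm, *ZO optimization with orthogonal innovations* (ZoIn), moves along the part of each new derivative estimate that the earlier estimates did not predict (Sec. 3). Its steps are mutually orthogonal, an idea from spin glass optimization (Subag, 2021; Montanari, 2019). In place of a descent inequality, we compute the final gradient and show that its components along the steps nearly cancel.

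## 2 Preliminaries

### 2.1 Problem Setup

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. A query at $x\in\mathcal X$ returns $y(x)=f(x)+\zeta$, with independent noise $\zeta\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. The closed convex domain $\mathcal X$ contains the cube $[-b,b]^d$ for a fixed $b>0$. An algorithm, possibly randomized, adaptively queries $X_1,\dots,X_T$ and returns $\hat x\in\mathcal X$.

We consider isotropic kernels of the form
$$k(x,x')=K(\|x-x'\|^2/2),\qquad K(t)=\int e^{-\lambda t}\,d\pi(\lambda),$$
where $\pi$ is a probability measure on $(0,\infty)$ that does not depend on $d$. Up to scaling and an additive constant, every continuous radial kernel valid in all dimensions has this form (Schoenberg, 1938).

We scale the inputs so that $\int\lambda\,d\pi=1$, which gives $\nabla f(0)\sim\mathcal N(0,I)$. We assume $\int\lambda^{1+\gamma}d\pi<\infty$ for some $\gamma\in(0,1]$, so that $f\in C^1$. We call the kernel *smooth* if also $\int\lambda^{2+\gamma}d\pi<\infty$, so that $f\in C^2$. The SE kernel has $\pi=\delta_1$. The Matérn-$\nu$ kernel with $\nu>1$ has mixing density proportional to $\lambda^{-\nu-1}e^{-(\nu-1)/\lambda}$, and is smooth when $\nu>2$.

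Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $\pi,\sigma,b$ and the weights $\beta$ of Sec. 3. They never depend on $d,T,\epsilon$ or $h$.

### 2.2 The Guarantee for ZoRD

Let $\partial\sigma_t^2(x)$ be the posterior covariance of $\nabla f(x)$ after $t$ queries. Theorem 3 of Shu et al. (2023) depends on
$$r=\sup_{x,\;t\ge1}\big(\|\partial\sigma_t^2(x)\|/\|\partial\sigma_{t-1}^2(x)\|\big)^{1/2}.$$
It bounds the squared norm of the projected gradient mapping by $O(1/T)$ if $r<1$. If $r=1$, its bound exceeds $2d$ in our normalization.

**Proposition 1** (No Geometric Contraction). *For every kernel with $k(x,x)\le1$ and nonzero prior derivative covariance, and every sequence of queries, $r=1$.*

The proof is in Appx. B.1. The norm of the gradient mapping is at most $\|\nabla f\|$, so all our upper bounds also apply to that criterion.

## 3 ZO Optimization via Orthogonal Innovations

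### 3.1 Derivative Estimation with a Shrinking Radius

ZoIn takes an accuracy $\epsilon$, an offset $h\in(0,1]$ and weights $\beta\in\mathbb R^p$. These define a filter and its bias:
$$\omega(\lambda)=\sum_{l=1}^p\beta_le^{-\lambda lh/2},\qquad B=\int\lambda(1-\omega)^2d\pi .$$
We require $|\omega|\le1$ $\pi$-almost everywhere.

Set $\tau_j=\epsilon^{-2}(1-\epsilon)^{j-1}$ for $1\le j\le N$, where $N$ is the first index such that
$$\int\lambda\min(1,\lambda\tau_N)\,d\pi\le\epsilon^2. \tag{1}$$
Set $\tau_{N+1}=0$. The step lengths are $c_j=\sqrt{\tau_j-\tau_{j+1}}$.

For an orthonormal basis $U$ of $\mathbb R^d$, the central difference estimator is
$$g(x,\rho,U)=\sum_{u\in U}\frac{y(x+\rho u)-y(x-\rho u)}{2\rho}\,u .$$
In round $j$, at the current input $x_j$, we form
$$g_j=\frac1{m_j}\sum_{n=1}^{m_j}\sum_{l=1}^p\beta_l\,g\big(x_j,\sqrt{\tau_j+lh},U_{jln}\big)+\xi_j,\qquad m_j=\Big\lceil\frac{2\|\beta\|^2}{\epsilon}\Big(1+\frac{\sigma^2}{\tau_j+h}\Big)\Big\rceil. \tag{2}$$
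The bases $U_{jln}$ are independent and Haar distributed. Apart from the offset, the radius equals the distance $\sqrt{\tau_j}$ from $x_j$ to the final output. This choice makes the $g_j$ behave like noisy observations of a Brownian motion.

The independent vector $\xi_j\sim\mathcal N(0,\varsigma_j^2I)$ raises the noise to a prescribed level. To specify it, define
$$Q_j=\int\lambda\omega^2e^{-\lambda\tau_j}d\pi,\qquad a_1=\frac{Q_1}{2\epsilon},\qquad a_{j+1}=a_j-a_j^2+\frac{Q_{j+1}-Q_j}{2\epsilon}, \tag{3}$$
$$\varsigma_j^2=2\epsilon(1-a_j)-\frac1{m_j}\sum_l\beta_l^2D(\tau_j+lh),\qquad D(t)=\frac{\sigma^2+1-K(2t)}{2t}+K'(t).$$
Appx. B.2 shows that $\varsigma_j^2\ge\epsilon/2$.

### 3.2 Orthogonal Innovation Updates

**Algorithm 1 (ZoIn).** Draw all the bases and set $x_1=0$. For $j=1,\dots,N$:

1. Let $P_j$ be the projection onto $W_j=\{e_1,\dots,e_{j-1}\}^\perp$. Make the queries in (2) and set $Y_j=P_jg_j$.
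2. Use the GP formulas to compute the conditional mean $\bar Y_j$ and covariance $V_j$ of $Y_j$, given the bases and $Y_1,\dots,Y_{j-1}$.
3. Set $Z_j=V_j^{-1/2}(Y_j-\bar Y_j)$, with the inverse taken on $W_j$.
4. Set $e_j=Z_j/\|Z_j\|$ and $x_{j+1}=x_j-c_je_j$.

Return $\hat x=x_{N+1}$. If a query or the output would leave $\mathcal X$, stop and return $0$.

The innovation $Z_j$ is conditionally standard Gaussian on $W_j$. The law of the trajectory is therefore known exactly, which allows the number of rounds to grow with $d$.

## 4 Theoretical Analysis

### 4.1 Derivative Estimation Error

We first bound how accurately any trajectory can determine a derivative (proof in Appx. B.1).

**Theorem 1** (Limit of Derivative Estimation). *Let $s>0$ satisfy $M_s:=\int_{[s,\infty)}\lambda\,d\pi>0$. For all $d$ and $T$, every algorithm satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\ \ge\ \mathbb E\operatorname{tr}\partial\sigma_T^2(\hat x)\ \ge\ d\Big(\frac1{M_s}+\frac{T}{e\sigma^2sd}\Big)^{-1}.$$

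### 4.2 Convergence Analysis

Our main result holds for every kernel of Sec. 2.1 (proof in Appx. B.2).

**Theorem 2** (Convergence of ZoIn). *There is a constant $\epsilon_0>0$ such that, whenever $d^{-1/3}\le\epsilon\le\epsilon_0$, ZoIn makes $O\big(d\,\epsilon^{-2}h^{-1}\ln(1/\epsilon)\big)$ queries and*
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim d\,(\epsilon^2+B)\ln^7(1/\epsilon).$$

With suitable filters, Thms. 1 and 2 match (proof in Appx. B.3).

**Theorem 3** (Optimal Rate for the Output). *Let $\theta=1$ for the SE kernel and $\theta=1-1/\nu$ for the Matérn kernel with $\nu>1$. For $d\le T\le d^{1+2/(3\theta)}$,*
$$d\,(d/T)^\theta\ \lesssim\ \inf_{\text{algorithms}}\mathbb E\|\nabla f(\hat x)\|^2\ \lesssim\ d\,(d/T)^\theta\ln^8(2T/d).$$
*The lower bound holds for all $T\ge d$.*

For the SE kernel and $\epsilon\ge d^{-1/3}$, shrinking the gradient norm by a factor $\epsilon$ thus takes $\tilde\Theta(d/\epsilon^2)$ queries. The bound of Wu et al. (2023) requires $\tilde O(d/\epsilon^6)$. Beyond the stated range, our guarantee stays at $\tilde O(d^{1/3})$, a level that their bound reaches only at $T\approx d^3$.

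The next result counts every queried input (proof in Appx. B.4).

**Theorem 4** (Optimal Rate along the Trajectory). *Let the kernel be smooth, let $\mathcal X=[-b,b]^d$, and let $d$ exceed a sufficiently large constant. For $d\le T\le d^{7/3}$,*
$$\frac{d^{3/2}}{\sqrt T\,\ln d}\ \lesssim\ \inf_{\text{algorithms}}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|^2\ \lesssim\ \frac{d^{3/2}\ln^8d}{\sqrt T}.$$

## 5 Conclusion

We have replaced a conditional $O(1/T)$ guarantee by rates that are optimal in both $d$ and $T$, up to logarithms. The results concern a new algorithm and a known isotropic prior, and they hold in expectation. The lower bounds are for $\|\nabla f\|$, which equals the norm of the gradient mapping when the projection is inactive. Our analysis does not determine the joint dependence on $d$ and $T$ for squared gradient norms below $d^{1/3}$.

## Appendix A Related Work

The closest guarantees come from local Bayesian optimization (Müller et al., 2021). For SE and Matérn-5/2 sample paths, Wu et al. (2023) prove $\tilde O(d^{4/3}T^{-1/3})$, assuming interior iterates and treating the smoothness and initial gap as constants. Fan et al. (2024) track the smoothness constant and obtain $\tilde O(d^{7/3}T^{-1/3})$.

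For a fixed function in the SE reproducing kernel Hilbert space (RKHS), von Rohr et al. (2026) prove $\tilde O(d^{3/2}\gamma_TT^{-1/2})$, where $\gamma_T$ is the maximum information gain. Under gradient dominance they obtain a value gap of $\tilde O(d^2\gamma_T/T)$. A cube contains exponentially many inputs at mutual distance of order $\sqrt d$, so $\gamma_T$ is of order $T$ in our regime. Their Lemma 17 gives an SE lower bound for derivative estimation, which precedes the SE case of Thm. 1. For Hölder classes with fixed smoothness constants, Akhavan et al. (2024) obtain powers of $d^2/T$ with exponent below $1/2$.

Orthogonal increments are due to Subag (2021), Montanari (2019) and El Alaoui et al. (2021). Huang and Sellke (2023) show that algorithms of this type produce approximate critical points. Benning and Döring (2026) analyze gradient methods on isotropic GPs by Gaussian conditioning. These works use exact derivatives and let $d\to\infty$ with the number of steps fixed.

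Shrinking a smoothing radius is the idea of graduated optimization (e.g., Hazan et al., 2016). Our Matérn weights are Richardson extrapolation weights, and (3) is a Kalman variance recursion. The lower bound in Thm. 4 combines the random shift of Scarlett (2018) with the integration by parts behind the van Trees inequality.

## Appendix B Proofs

### B.1 Proof of Proposition 1 and Theorem 1

Let $\mathcal H$ be the RKHS of $k$. The feature-space formula for the posterior covariance (Eq. (18) of Shu et al., 2023) is equivalent to
$$u^\top\partial\sigma_T^2(x)u=\sup_{0\ne\varphi\in\mathcal H}\frac{\langle u,\nabla\varphi(x)\rangle^2}{\|\varphi\|_{\mathcal H}^2+\sigma^{-2}\sum_{t\le T}\varphi(X_t)^2}. \tag{4}$$

**Proposition 1.** By (4), $r\le1$. Since $\varphi(X_t)^2\le\|\varphi\|_{\mathcal H}^2$, we also have $\partial\sigma_T^2\succeq\partial\sigma_0^2/(1+T/\sigma^2)$. Hence $r^{2T}\ge1/(1+T/\sigma^2)$ for every $T$, which forces $r=1$. ∎

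**Theorem 1.** The first inequality follows by conditioning on the data. For the second, take
$$\varphi_i(x)=(x-\hat x)_i\int_{[s,\infty)}\lambda e^{-\lambda\|x-\hat x\|^2/2}d\pi .$$
This function represents the $i$th derivative at $\hat x$ for the kernel $k_s$ obtained by restricting $\pi$ to $[s,\infty)$. Since $k-k_s$ is positive semidefinite, $\|\varphi_i\|_{\mathcal H}^2\le M_s$. Moreover, $\partial_i\varphi_i(\hat x)=M_s$, and $\sum_i\varphi_i(x)^2\le M_s^2/(es)$ for all $x$. Summing (4) over the coordinates and applying Cauchy–Schwarz gives
$$\operatorname{tr}\partial\sigma_T^2(\hat x)\ge\frac{d^2M_s^2}{dM_s+TM_s^2/(e\sigma^2s)}.\qquad∎$$

### B.2 Proof of Theorem 2

**Preparation.** Write $\Lambda=\ln(1/\epsilon)$, $q=\sqrt{1-\epsilon}$ and $\ell=\sqrt{2\epsilon}$, and take $\epsilon_0$ sufficiently small. We ignore the stopping rule until the end of the proof.

By (1) and the moment assumption, $\tau_N\ge\epsilon^{O(1)}$ and $\lceil1/\epsilon\rceil<N\lesssim\Lambda/\epsilon$. In particular, $N\le d/2$. The number of queries is $2dp\sum_jm_j\lesssim d\Lambda/(\epsilon^2h)$, and it is also at most $d^{O(1)}$. Define
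$$R(\tau)=\int\lambda^2\omega^2e^{-\lambda\tau}d\pi,\quad R_j=R(\tau_j),\quad \tilde Q_j=\int\lambda\omega e^{-\lambda\tau_j}d\pi,\quad \tilde R_j=\int\lambda^2\omega e^{-\lambda\tau_j}d\pi .$$

Since $R(\tau)\le1/(e\tau)$, we have $0\le Q_{j+1}-Q_j\le\epsilon/2$. Since $Q_1\le1/(e\tau_1)$, we have $a_1\le\epsilon$. Induction in (3) then gives $0\le a_j\le1/2$. As $D(t)\le1+\sigma^2/t$, it follows that $\varsigma_j^2\ge\epsilon/2$.

Let $L$ be the lower triangular $N\times N$ matrix with $L_{jj}=\ell$ and $L_{ij}=\ell a_j$ for $i>j$. By (3), $Q_j=\ell^2(a_j+\sum_{i<j}a_i^2)$. Therefore
$$\Sigma:=LL^\top=\big[Q_{\min(i,j)}+2\epsilon(1-a_j)1_{i=j}\big]_{ij}\succeq\epsilon I,\qquad L^{-1}Q=\ell a. \tag{5}$$
Put $A=L^{-\top}c$. The following deterministic lemma will control the final gradient along the steps.

**Lemma B.1** (Cancellation). *The vector $\tilde w$ with entries $\tilde w_j=(L^{-1}\tilde Q)_j-c_j\sum_{i\le j}A_i\tilde R_i$ satisfies $\|\tilde w\|^2\lesssim\Lambda^7(\epsilon^2+B)$.*

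*Proof.* Let $\psi(\tau)=\sqrt{\tau R(\tau)/2}\le1/2$ and $\psi_j=\psi(\tau_j)$. The choice of $\tau_1$ and (1) give $\psi_1,\psi_N\le\epsilon$.

The number $\psi(\tau)$ is the $L^2(\lambda\omega^2d\pi)$ norm of $\varphi(\lambda\tau)$, where $\varphi(v)=\sqrt{v/2}\,e^{-v/2}$. Treating $v\le4\Lambda$ and $v>4\Lambda$ separately gives $|v\varphi'(v)|\lesssim\Lambda\varphi(v)+\epsilon$. Hence $\ln(\psi+\epsilon)$ is $O(\Lambda)$-Lipschitz in $\ln\tau$. Also, $Q_{j+1}-Q_j=2\int_{\tau_{j+1}}^{\tau_j}\psi^2\,d\tau/\tau$. So, for $\delta=C_0\Lambda\epsilon$ with $C_0$ a large constant,
$$|\psi_{j+1}-\psi_j|\le\delta(\psi_j+\epsilon),\qquad\Big|\frac{Q_{j+1}-Q_j}{2\epsilon}-\psi_j^2\Big|\le\delta(\psi_j+\epsilon). \tag{6}$$
We may assume $\epsilon\le\delta\le1/100$.

*Step 1: $|a_j-\psi_j|\le4\delta$.* Let $u_j=|a_j-\psi_j|$, so that $u_1\le\epsilon$. We have $(\psi_j+u_j)/2\le a_j+\psi_j\le1$. By (3) and (6),
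$$u_{j+1}\le(1-a_j-\psi_j)u_j+2\delta(\psi_j+\epsilon)\le\Big(1-\frac{\psi_j+u_j}2\Big)u_j+2\delta(\psi_j+\epsilon).$$
The last expression increases with $u_j\in[0,4\delta]$ and is at most $4\delta$ at $u_j=4\delta$. The claim follows by induction.

*Step 2: the tail sums of $A$.* Let $s_j=\sqrt{2/\tau_j}\sum_{i\ge j}A_i$ and $n_j=q(1-a_j)$. The equation $L^\top A=c$ becomes
$$s_N=\epsilon^{-1/2},\qquad s_j=1+n_js_{j+1}\quad(j<N).$$
Hence $0<s_j\le2/\epsilon$. Put $t_j=s_j\psi_j-1$. We show by backward induction that $\psi_j|t_j|\le\Theta:=1200\,\delta^2/\epsilon$.

If $\psi_j\le24\delta$, which covers $j=N$, then $|t_j|\le48\delta/\epsilon$ and the claim holds. Otherwise, $\varrho=\psi_j/\psi_{j+1}$ satisfies $|\varrho-1|\le3\delta$ by (6), and $|\psi_j-1+n_j|\le5\delta$ by Step 1. Thus $n_j\varrho^2\le1-\psi_j+12\delta\le1-\psi_j/2$. The identity
$$t_j=n_j\varrho\,t_{j+1}+(\psi_j-1+n_j)+n_j(\varrho-1)$$
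then gives $\psi_j|t_j|\le(1-\psi_j/2)\Theta+8\delta\psi_j\le\Theta$.

In both cases $|t_j|\le50\delta/\epsilon$. Consequently,
$$(\psi_j+\epsilon)|t_j|\lesssim\Lambda^2\epsilon,\qquad(\psi_j+\epsilon)s_j\lesssim\Lambda. \tag{7}$$

*Step 3: summation by parts.* Define $w$ as $\tilde w$, with $Q,R$ in place of $\tilde Q,\tilde R$. For $i<N$ we have $A_i=\sqrt{\tau_i/2}\,(s_i-qs_{i+1})$. By (5), $w_j=\ell(a_j-I_j)$ for $j<N$, where
$$\begin{aligned}I_j&=\sum_{i\le j}q^{j-i}(s_i-qs_{i+1})\psi_i^2\\&=q^{j-1}s_1\psi_1^2+\sum_{i=2}^jq^{j-i}s_i(\psi_i^2-q^2\psi_{i-1}^2)-qs_{j+1}\psi_j^2 .\end{aligned}$$
The first term is at most $2\epsilon$. Let $\Delta_i=\psi_i-q\psi_{i-1}$, which is $O(\Lambda\epsilon(\psi_i+\epsilon))$ by (6). By (7),
$$s_i(\psi_i^2-q^2\psi_{i-1}^2)=2\Delta_i+2t_i\Delta_i-s_i\Delta_i^2=2\Delta_i+O(\Lambda^3\epsilon^2),$$
$$qs_{j+1}\psi_j^2=\psi_j(1+t_{j+1}-s_{j+1}\Delta_{j+1})=\psi_j+O(\Lambda^2\epsilon).$$
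Now $\sum_{i=2}^jq^{j-i}\Delta_i=\psi_j-q^{j-1}\psi_1$ and $\sum_{n\ge0}q^n\le2/\epsilon$. Hence $I_j=\psi_j+O(\Lambda^3\epsilon)$, and Step 1 gives $w_j^2\lesssim\Lambda^6\epsilon^3$. The last entry is
$$w_N=\ell a_N-\sqrt2\,qI_{N-1}-2\psi_N^2/\ell=O(\Lambda^3\epsilon).$$
Summing over $j$ gives $\|w\|^2\lesssim\Lambda^7\epsilon^2$.

*Step 4: the bias.* Let $v\in\mathbb R^N$. Jensen's inequality for $\sum_jv_j1\{S>\tau_j\}$, with $S$ exponential of rate $\lambda$, gives
$$\Big(\sum_jv_je^{-\lambda\tau_j}\Big)^2\le\sum_{i,j}v_iv_je^{-\lambda\tau_{\min(i,j)}}.$$
By Cauchy–Schwarz, $\langle v,\tilde Q-Q\rangle^2\le B\,v^\top\Sigma v$. Thus $\|L^{-1}(\tilde Q-Q)\|\le\sqrt B$.

Cauchy–Schwarz also gives $|\tilde R_i-R_i|\le\sqrt{R_iB/\tau_i}$. The vector $(c_j1_{j\ge i})_j$ has norm $\sqrt{\tau_i}$, so
$$\|\tilde w-w\|\le\sqrt B\Big(1+\sum_i|A_i|\sqrt{R_i}\Big).$$
For $i<N$, Step 1, (6) and (7) give
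$$|A_i|\sqrt{R_i}=\psi_i|1-qa_is_{i+1}|\le\psi_i\big(|t_{i+1}|+|qa_i-\psi_{i+1}|s_{i+1}\big)\lesssim\Lambda^2\epsilon.$$
Finally, $|A_N|\sqrt{R_N}=\psi_Ns_N\le1$. Therefore $\|\tilde w-w\|\lesssim\Lambda^3\sqrt B$. ∎

Next we compute covariances at fixed inputs. Covariances are conditional on the bases, and $\mathbb E$ averages over the bases. We set $g(x,0,U)=\nabla f(x)$.

**Lemma B.2** (Covariance of Central Differences).

*(a) For $\rho>0$, the covariance of $g(x,\rho,U)$ is $(D(\rho^2)-K'(\rho^2))I$.*

*(b) Let $\rho\ge0$, $\rho'>0$, $z=x-x'$ and $t=(\|z\|^2+\rho^2+\rho'^2)/2$. For independent Haar bases and separate queries,*
$$\operatorname{Cov}\big(g(x,\rho,U),g(x',\rho',U')\big)=-K'(t)I-K''(t)zz^\top+E,\qquad\mathbb E\|E\|_F^2\lesssim1/d.$$

*(c) If $\rho=0$, then also $\mathbb E\|Ev\|^2\lesssim\|v\|^2/d^2$ for every fixed $v$.*

*Proof.* (a) Each difference quotient has variance $(\sigma^2+1-K(2\rho^2))/(2\rho^2)$. Quotients along orthogonal directions are uncorrelated, because the four distances involved are equal.

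(b) We use $|K^{(n)}(t)|\lesssim t^{1-n}$ for $1\le n\le4$. For $u\in U$ and $u'\in U'$, put
$$\zeta=\langle z,u\rangle,\quad\zeta'=\langle z,u'\rangle,\quad\chi=\langle u,u'\rangle,\quad\eta=(|\zeta|+|\zeta'|)/\sqrt t+|\chi|.$$
Let $\Delta=\alpha\zeta-\alpha'\zeta'-\alpha\alpha'\chi$. The $(u,u')$ entry of the covariance is the mixed divided difference of $K(t+\Delta)$ at $\alpha=\pm\rho$, $\alpha'=\pm\rho'$.

If $\eta\le1/3$, then $|\Delta|\le t/2$ on the rectangle $|\alpha|\le\rho$, $|\alpha'|\le\rho'$. The entry is the average over this rectangle of
$$-\chi K'(t+\Delta)-K''(t+\Delta)(\zeta-\alpha'\chi)(\zeta'+\alpha\chi).$$
Here $K'(t+\Delta)=K'(t)+K''(t)\Delta+O(\eta^2)$ and $K''(t+\Delta)=K''(t)+O(\eta/t)$. The average of $\Delta$ is zero. The product $(\zeta-\alpha'\chi)(\zeta'+\alpha\chi)$ is $O(t\eta^2)$ and has average $\zeta\zeta'$. Hence $|u^\top Eu'|\lesssim\eta^3$.

If $\eta>1/3$, the same bound holds, because each noiseless quotient has variance at most one and both main terms are bounded. Since $\mathbb E\eta^6\lesssim d^{-3}$, summing over the $d^2$ entries proves (b).

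(c) The covariance now maps $u'$ to
$$\frac{K'(t-\rho'\zeta')-K'(t+\rho'\zeta')}{2\rho'}\,z-\frac{K'(t-\rho'\zeta')+K'(t+\rho'\zeta')}2\,u'.$$
With $\eta'=|\zeta'|/\sqrt t$, this gives $Eu'=O(\eta'^3)z/\sqrt t+O(\eta'^2)u'$. If $\rho'|\zeta'|\le t/2$, this follows from Taylor's theorem. Otherwise $\rho'$ and $|\zeta'|$ are both of order $\sqrt t$, and it follows from the bounds on $K'$ and $K''$. Therefore
$$\|Ev\|^2\lesssim\|v\|^2\sum_{u'}\eta'^6+\sum_{u'}\eta'^4\langle u',v\rangle^2,$$
whose expectation is $O(\|v\|^2/d^2)$. ∎

**Adaptivity.** Let $\mathcal G$ be the Hilbert space spanned by the values of $f$, the query noises and the coordinates of the $\xi_j$, with covariance as inner product. Fix the bases and orthonormal directions $e_1,\dots,e_N$. Define $\Phi_j,\Phi_*:\mathbb R^d\to\mathcal G$ by
$$\Phi_jv=\langle v,g_j\rangle,\qquad\Phi_*v=\langle v,\nabla f(\hat x)\rangle.$$
The map $\Phi_*$ is an isometry. Since $\|x_i-x_j\|^2=|\tau_i-\tau_j|$, Lemma B.2 and the choice of $\varsigma_j$ give
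$$\begin{aligned}\Phi_i^*\Phi_j&=\Sigma_{ij}I-R_{\min(i,j)}(x_i-x_j)(x_i-x_j)^\top+E_{ij},\\ \Phi_*^*\Phi_i&=\tilde Q_iI-\tilde R_i(\hat x-x_i)(\hat x-x_i)^\top+E_{*i}.\end{aligned} \tag{8}$$
By Minkowski's inequality, $E_{ij}$ and $E_{*i}$ satisfy the bound in Lemma B.2(b). The matrices $E_{*i}$ also satisfy the bound in (c).

We now evaluate these maps at the directions chosen by the algorithm. Let $\mathcal F_j$ be generated by the bases and $Y_1,\dots,Y_j$. Let $\Pi_j$ be the projection onto $\sum_{i\le j}\Phi_iW_i$. The functionals observed in round $j$ are determined by $\mathcal F_{j-1}$, so ordinary Gaussian conditioning applies one round at a time. By induction:

- $V_j=P_j\Phi_j^*(I-\Pi_{j-1})\Phi_jP_j$. It is positive definite on $W_j$ because of $\xi_j$.
- The maps $\Psi_j=(I-\Pi_{j-1})\Phi_jV_j^{-1/2}:W_j\to\mathcal G$ are $\mathcal F_{j-1}$-measurable isometries with mutually orthogonal ranges.
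- Given $\mathcal F_{j-1}$, the vector $Z_j$ is standard Gaussian on $W_j$.
- Given $\mathcal F_j$, an element $G\in\mathcal G$ has mean $\langle G,\sum_{i\le j}\Psi_iZ_i\rangle$ and variance $\|(I-\Pi_j)G\|^2$.

By the third fact, $(e_1,\dots,e_N)$ is a uniformly random orthonormal frame that is **independent of the bases**. The error bounds in (8) therefore remain valid along the actual trajectory.

**Lemma B.3** (Approximate Innovations). *Define $\tilde\Psi_j=\sum_{i\le j}(L^{-1})_{ji}\Phi_i$ on $W_j$. Then*
$$\sum_j\mathbb E\|\Psi_j-\tilde\Psi_j\|_F^2\lesssim\frac{\Lambda N^2}{\epsilon^2d}.$$

*Proof.* Assemble the blocks into maps $\Psi,\tilde\Psi:\bigoplus_jW_j\to\mathcal G$, and let $\Gamma=\tilde\Psi^*\tilde\Psi$. In block $(j,j')$ of $\Gamma$, the projection $P_{\max(j,j')}$ annihilates every rank-one term from (8). Thus (5) gives
$$\mathbb E\|\Gamma-I\|_F^2\le\|L^{-1}\|^4\sum_{i,j}\mathbb E\|E_{ij}\|_F^2\lesssim\frac{N^2}{\epsilon^2d}.$$
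Because $\varsigma_j^2\ge\epsilon/2$, every eigenvalue of $\Gamma$ is at least $\epsilon/(2\|\Sigma\|)\ge\epsilon/(4N)$.

Since $W_j\subseteq W_i$ for $i\le j$, we have $\tilde\Psi=\Psi H$, where $H$ is block triangular with positive definite diagonal blocks $V_j^{1/2}/\ell$. Hence $\operatorname{tr}(H-I)\ge\ln\det H=\frac12\ln\det\Gamma$. It follows that
$$\|\tilde\Psi-\Psi\|_F^2=\operatorname{tr}(\Gamma-I)-2\operatorname{tr}(H-I)\le\operatorname{tr}(\Gamma-I)-\ln\det\Gamma .$$
To finish, apply $x-1-\ln x\lesssim\Lambda(x-1)^2$, valid for $x\ge\epsilon/(4N)$, to each eigenvalue. ∎

**Proof of the theorem.** Conditioning on $\mathcal F_N$ gives
$$\mathbb E\|\nabla f(\hat x)\|^2=\mathbb E\Big\|\Phi_*^*\sum_j\Psi_jZ_j\Big\|^2+\mathbb E\|(I-\Pi_N)\Phi_*\|_F^2. \tag{9}$$

*The posterior variance.* Let $P=P_{N+1}$, and let $\bar\Phi$ be the average of $\Phi_j$ over the last $n=\lceil1/\epsilon\rceil$ rounds. These rounds have $\tau_j\le4\tau_N$, so (1) gives
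$$1-2\tilde Q_j+Q_j=\int\lambda\big[1-e^{-\lambda\tau_j}+(1-\omega)^2e^{-\lambda\tau_j}\big]d\pi\le4\epsilon^2+B.$$
Since $(I-\Pi_N)\bar\Phi P=0$, the second term of (9) is at most $N+\mathbb E\|(\Phi_*-\bar\Phi)P\|_F^2$.

Expand this norm using (8). The rank-one terms vanish, each error satisfies $\mathbb E|\operatorname{tr}PEP|\le\sqrt d\,\mathbb E\|E\|_F=O(1)$, and $Q_{\min(i,j)}\le(Q_i+Q_j)/2$. The second term of (9) is therefore at most
$$N+d(4\epsilon^2+B+2\epsilon/n)+O(1).$$

*The posterior mean.* Decompose
$$\sum_j\Psi_jZ_j=\sum_j(\|Z_j\|-\sqrt d)\Psi_je_j+\sqrt d\sum_j(\Psi_j-\tilde\Psi_j)e_j+\sqrt d\sum_j\tilde\Psi_je_j .$$

In the first sum, the vectors $\Psi_je_j$ are orthonormal and $\|Z_j\|^2\sim\chi^2_{d-j+1}$. Its mean square is at most $\sum_j\mathbb E(\|Z_j\|^2-d)^2/d\le2N+N^3/d$.

The terms of the second sum are martingale differences, because $e_j$ is conditionally uniform on the unit sphere of $W_j$. As $\dim W_j\ge d/2$, its mean square is at most $2\sum_j\mathbb E\|\Psi_j-\tilde\Psi_j\|_F^2$, which Lemma B.3 bounds.

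For the third sum, let $v_i=\sum_{j\ge i}(L^{-1})_{ji}e_j$. Since $\hat x-x_i=-\sum_{j\ge i}c_je_j$, we have $\langle\hat x-x_i,v_i\rangle=-A_i$. By (8),
$$\Phi_*^*\sum_j\tilde\Psi_je_j=\sum_i\Phi_*^*\Phi_iv_i=\sum_j\tilde w_je_j+\sum_iE_{*i}v_i .$$
Lemma B.1 bounds the first part. By Lemma B.2(c), the second part has mean square $O(N\|L^{-1}\|_F^2/d^2)=O(N^2/(\epsilon d^2))$.

Collecting all terms gives
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim d\Lambda^7(\epsilon^2+B)+N+\frac{N^3}d+\frac{\Lambda N^2}{\epsilon^2d}.$$
Since $N\lesssim\Lambda/\epsilon$ and $d\ge\epsilon^{-3}$, the last three terms are $O(\Lambda^3d\epsilon^2)$.

*The domain.* Each $x_j$ and each query offset is uniform on a sphere of radius $O(d^{1/3})$. Concentration on the sphere and a union bound show that the algorithm stops early with probability at most $d^{O(1)}\exp(-\Omega(d^{1/3}))$. By Cauchy–Schwarz, returning $0$ on this event adds $O(1)$ to the bound. ∎

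### B.3 Proof of Theorem 3

For the lower bound, apply Thm. 1. For the SE kernel take $s=1$. For the Matérn kernel take $s=(T/d)^{1/\nu}$ and use $M_s\gtrsim s^{1-\nu}$.

For the upper bound, choose the filter as follows.

- For the SE kernel, take $p=h=1$ and $\beta_1=e^{1/2}$. Then $\omega(1)=1$ and $B=0$.
- For the Matérn kernel, take $p=\lceil\nu\rceil$, $\beta_l=(-1)^{l+1}\binom pl$ and $h=\epsilon^{2/(\nu-1)}$. Then $\omega=1-(1-e^{-\lambda h/2})^p\in[0,1]$, and
$$B\lesssim\int_0^\infty\lambda^{-\nu}\min(1,\lambda h)^{2p}d\lambda\lesssim h^{\nu-1}=\epsilon^2.$$

In both cases ZoIn uses $O(d\Lambda\epsilon^{-2/\theta})$ queries. If $T/d$ is below a large constant, returning $0$ suffices. Otherwise set $\epsilon^{2/\theta}=C(d/T)\ln(T/d)$ with $C$ a large constant. The budget is then respected and $d^{-1/3}\le\epsilon\le\epsilon_0$, so Thm. 2 gives the result. ∎

### B.4 Proof of Theorem 4

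**Preparation.** We use a standard consequence of Dudley's entropy bound and the Borell–TIS inequality. Let $G$ be a continuous centered Gaussian process indexed by a subset of a ball of radius $d^{O(1)}$ in $\mathbb R^{O(d)}$. Suppose its variances are at most $S^2$, where $S\ge d^{-O(1)}$, and that $\mathbb E(G_v-G_{v'})^2\le d^{O(1)}\|v-v'\|^\gamma$. Then
$$\mathbb P\big(\sup|G|>S(C\sqrt{d\ln d}+u)\big)\le2e^{-u^2/2}\qquad(u\ge0). \tag{10}$$

The spectral measure of $f$ is the law of $\sqrt\lambda\,Z$, with independent $\lambda\sim\pi$ and $Z\sim\mathcal N(0,I)$. This gives all the variance and increment bounds below. In particular, for a smooth kernel and a unit vector $u$,
$$\begin{aligned}\operatorname{Var}\langle u,\nabla f(x)-\nabla f(x')\rangle&\lesssim\min(1,\|x-x'\|^2),\\ \operatorname{Var}\big(\partial_{ij}f(x)-\partial_{ij}f(x')\big)&\lesssim\|x-x'\|^{2\gamma}.\end{aligned} \tag{11}$$

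**Upper bound.** If $T/d$ is below a large constant, query $0$ throughout. Otherwise run ZoIn with $p=\beta_1=1$, $h=\epsilon^2$ and $\epsilon^4=C(d/T)\ln(T/d)$. Spend all remaining queries at its output. The budget is respected, $d^{-1/3}\le\epsilon\le\epsilon_0$, and $B\le h\int\lambda^2d\pi\lesssim\epsilon^2$.

Round $j$ makes $O\big(d/(\epsilon\min(1,\tau_j+h))\big)$ queries. Unless the algorithm stops early, they all lie within $2\sqrt{\tau_j+h}$ of $\hat x$. By (10) and (11), the largest squared gradient increment in $\mathcal X$ over this distance has expectation $O(\min(1,\tau_j+h)\,d\ln d)$. Early stopping contributes $O(1)$, by (10) and Cauchy–Schwarz. Thm. 2 now gives
$$\frac1T\sum_t\mathbb E\|\nabla f(X_t)\|^2\lesssim d\epsilon^2\Lambda^7+\frac{Nd^2\ln d}{\epsilon T}\lesssim\frac{d^{3/2}\ln^8d}{\sqrt T}.$$

**Lower bound.** Fix an algorithm and let $\mathcal R=\sum_t\mathbb E\|\nabla f(X_t)\|^2$. Choose $\lambda_0$ with $\kappa_0:=\int_{(0,\lambda_0]}\lambda^2d\pi>0$. Write $f=f_1+f_2$ with independent summands, where $f_1$ has mixing measure $\pi|_{(0,\lambda_0]}$ and is infinitely differentiable.

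Let $M(x)$ be the Hessian of $f_1$ with its diagonal set to zero, and let $\Xi=M\nabla f$. Then
$$\operatorname{div}\Xi=F+\langle\mathsf b,\nabla f\rangle,\qquad F=\sum_{i\ne j}\partial_{ij}f_1\,\partial_{ij}f,\qquad\mathsf b_j=\sum_{i\ne j}\partial_{iij}f_1 .$$
We claim that, with probability $1-e^{-\Omega(d)}$, the following hold throughout $\mathcal X$:
$$\|M\|\lesssim\sqrt{d\ln d},\qquad\|\mathsf b\|\lesssim d\sqrt{d\ln d},\qquad F\ge\kappa_0d^2/4. \tag{12}$$

For unit vectors $u,v$ we have $\operatorname{Var}(u^\top Mv)\lesssim1$ and $\operatorname{Var}\langle u,\mathsf b\rangle\lesssim d^2$. So (10) gives the first two bounds.

At a fixed input, the pairs $(\partial_{ij}f_1,\partial_{ij}f)$ with $i<j$ are i.i.d. Gaussian, and the two entries of each pair have covariance $\kappa_0$. Bernstein's inequality gives $\mathbb P(F<\kappa_0d^2/2)\le e^{-\Omega(d^2)}$. Take a union bound over a net of mesh $d^{-C}$, which has $e^{O(d\ln d)}$ points. For large $C$, (10) and (11) show that, with probability $1-e^{-\Omega(d)}$, all second derivatives of $f$ and $f_1$ are bounded by $d$ and vary by at most $d^{-2}$ over one mesh. Then $F$ varies by at most $2d$ over one mesh. This proves (12).

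Now fix $t$. Given the algorithm's internal randomness, each query is a function $X_n(y)$ of the earlier observations. Let $\phi_\sigma$ be the noise density. By stationarity of $(f_1,f)$, the vector
$$\mathbb E\int_{\mathbb R^T}\Xi\big(X_t(y)+v\big)\prod_{n=1}^T\phi_\sigma\big(y_n-f(X_n(y)+v)\big)\,dy$$
does not depend on $v\in\mathbb R^d$. The expected integral of the norm of the integrand's $v$-derivative is likewise independent of $v$, and it is finite by (10). We may therefore differentiate under the integral. Taking the divergence at $v=0$ gives
$$\mathbb E\operatorname{div}\Xi(X_t)=-\mathbb E\langle\Xi(X_t),J\rangle,\qquad J=\sigma^{-2}\sum_n\zeta_n\nabla f(X_n),$$
where $\zeta_n$ is the noise of query $n$. Given $f_1$ and $f$, the summands of $J$ are martingale differences. Hence $\mathbb E\|J\|^2=\mathcal R/\sigma^2$.

By (10), the suprema of all the fields involved have moments polynomial in $d$. The event where (12) fails therefore contributes $o(1)$. Cauchy–Schwarz yields
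$$d^2\lesssim\sqrt{d\ln d}\,\big(d+\sqrt{\mathcal R}\big)\big(\mathbb E\|\nabla f(X_t)\|^2\big)^{1/2}.$$
Squaring and summing over $t$ gives $Td^3\lesssim\mathcal R(d^2+\mathcal R)\ln d$. Since $T\ge d$, we conclude that
$$\mathcal R\gtrsim\min\Big\{\frac{Td}{\ln d},\sqrt{\frac{Td^3}{\ln d}}\Big\}\ge\frac{d^{3/2}\sqrt T}{\ln d}.\qquad∎$$
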